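# Limits of Channel Reassignment for Attack-Resilient Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Price-based resource allocation relies on demand reports, which an attacker can forge by taking over uplink channels. Turan, Uribe, Wai and Alizadeh observed that rotating the agents over the channels restores convergence, at a rate that worsens with the number of channels. We study how far this defense can be improved. We consider $N$ best-responding agents with strongly convex costs and bounded demands, and $N$ channels of which a fixed fraction $\alpha\in(0,1/2)$ is compromised. Let $\kappa$ be the condition number and $\varepsilon\le\varepsilon_0(\alpha)/\kappa$ the target error. All bounds are worst-case over the dimension.

With cyclic rotation, the best algorithm takes $\Theta(N\sqrt\kappa\log(1/\varepsilon))$ rounds. With random reassignment and a compromised set fixed in advance, the optimum is $\Theta(\sqrt\kappa\log(1/\varepsilon))$, as in the absence of attacks. Deterministic coordinators need $\Omega(\sqrt\kappa\log(1/\varepsilon)+\min\{N,1/\varepsilon\})$ rounds, and so do randomized ones if the attacker picks its channels during the run. For $N\ge\kappa$ we attain this bound with randomization, and deterministically up to a logarithmic factor in the first term.

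## I. Introduction

Power grids, data networks and charging facilities can divide a shared resource through prices. A coordinator announces a price, the users reply with their demands, and the price is adjusted. The replies are all that the coordinator learns about the users, so forged replies can steer the system to a wrong operating point.

Turan et al. [1] study two such attacks. If the same agents are always impersonated, their method has a residual error. If each agent is impersonated in less than half of every window of $m$ rounds, a temporal median filter converges geometrically to the regularized optimum.

They also point out that the defender can turn the first attack into the second. When the attacker holds a fixed set of *channels*, it suffices to rotate the agents over the channels. The window is then the number of channels. The contraction factor in [1, Theorem 2] carries the exponent $1/(2m-1)$, so the guaranteed number of rounds grows at least in proportion to that number.

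We ask how much of this slowdown is unavoidable when the channel assignment is designed together with the algorithm. We take $N$ channels and $N$ best-responding agents with strongly convex costs and bounded demands. Table I gives the results, with $\Lambda=\sqrt\kappa\ln(1/\varepsilon)$.

**Table I.** Optimal number of rounds, worst-case over the dimension, for fixed $\alpha\in(0,1/2)$ and $\varepsilon\le\varepsilon_0(\alpha)/\kappa$. The upper bounds in the two middle rows assume $N\ge\kappa$.

| Coordinator | Compromised channels chosen | Rounds |
|---|---|---|
| Cyclic assignment | in advance | $\Theta(N\Lambda)$ |
| Deterministic | in advance | $\Omega(\Lambda+\min\{N,1/\varepsilon\})$ and $O(\Lambda\log(2\Lambda)+\min\{N,1/\varepsilon\})$ |
| Randomized | during the run | $\Theta(\Lambda+\min\{N,1/\varepsilon\})$ |
| Randomized | in advance | $\Theta(\Lambda)$ |

The table rests on three contributions.

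- We prove that no choice of prices or filter removes the factor $N$ under cyclic assignment. An elementary argument also gives the additive term $\min\{N,1/\varepsilon\}$ in the middle rows.
- We design one randomized algorithm that attains both of the last two rows. It spends a constant number of rounds per price. Many of its majority votes may therefore be wrong, and the main work is to show that these errors do not destroy acceleration.
- We show that a public schedule, fixed before the run, attains the upper bound in the second row.

In particular, at $\varepsilon=1/N$ and against channels chosen in advance, randomization reduces $\Omega(N)$ rounds to $O(\sqrt\kappa\log N)$.

**Related work:** Changing sets of Byzantine agents are studied in [2], [3]. Permanently Byzantine agents are treated in [4] for resource allocation, and in [5], [6] with optimal or accelerated rates up to an error floor. In these works the defender does not control which agents are exposed.

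The closest defenses replicate gradient computations across workers. Against $b$ faulty workers, DRACO [7] obtains exact gradients from $2b+1$ copies. DETOX [8] and ByzShield [9] use fewer copies, placed at random or by expanders, and pass the remaining errors to a robust aggregator. Gupta and Vaidya [10] identify faulty workers through occasional checks with at least $b+1$ copies. In our setting each copy costs a round. Exact voting therefore costs a factor of order $N$, and making all votes correct by random repetition costs a factor of order $\log N$.

Several of our tools are borrowed. Retiring two channels that contradict each other is the player elimination of [11]. Our decoder adapts suffix-distance decoding from interactive coding [12], [13], with the continuity of demand in place of a code. The hard instance is Nesterov's chain [14] with the dead zones and random directions of [15]; a related bound for delayed gradients is in [16]. The accelerated method and its perturbation bound follow [17], [18].

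**Paper Organization:** Section II recalls the attack-free method. Section III defines the channel model and states the lower bounds. Section IV gives the algorithms, and Section V concludes. Proofs are in the Appendix.

**Notations.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $f^*$ is the convex conjugate of $f$.

## II. Overview of Price-Based Resource Allocation

The allocation problem is
$$\min_{\theta_1,\dots,\theta_N\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(\theta_i)+h\Big(\frac1N\sum_{i=1}^N\theta_i\Big).\tag{1}$$
The cost $f_i$ is private to agent $i$ and includes its local constraints. The coordinator knows $h$ and the constants below.

**Assumption 1.** Each $f_i$ is proper, closed and $(1/L)$-strongly convex, with domain in $\{\|\theta\|\le R\}$. The function $h$ is convex, $\nabla h$ is $(1/\mu)$-Lipschitz, and $\nabla h(0)=0$. We set $\kappa=L/\mu$ and assume $\kappa\ge1$.

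**Remark 1.** The regularized problem of [1] has this form. Maximizing over its multipliers gives $h=\sum_t[g_t]_+^2/(2\upsilon)$, where $g_t$ are the constraints and $\upsilon$ is the regularization weight. Continuing each square linearly beyond the values attained on the ball makes $\nabla h$ globally Lipschitz. A shift of the prices gives $\nabla h(0)=0$.

At price $p$, agent $i$ demands
$$\theta_i(p)=\arg\min_\theta\{f_i(\theta)+\langle p,\theta\rangle\}.$$
Let $\bar\theta(p)$ be the average demand. By conjugate duality, $\theta_i=-\nabla\varphi_i$ for the convex function $\varphi_i(p)=f_i^*(-p)$, and $\theta_i$ is $L$-Lipschitz with norm at most $R$. Conversely, every convex $\varphi_i$ whose gradient has these two properties comes from an admissible cost, namely $f_i(\theta)=\varphi_i^*(-\theta)$.

The dual objective is $D=\varphi+h^*$, where $\varphi=\frac1N\sum_i\varphi_i$ and $h^*$ is $\mu$-strongly convex. Its minimizer satisfies $p^\star=\nabla h(\bar\theta(p^\star))$, and the demands $\theta_i(p^\star)$ solve (1). Hence $p^\star$ lies in $\mathcal P=\{\|p\|\le R/\mu\}$. We restrict all announced and output prices to $\mathcal P$, and define
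$$\operatorname{err}(\hat p)=\mu\|\hat p-p^\star\|/R.$$

Let $\tau\in(0,1)$ solve $\kappa\tau^2=1-\tau$, and put $\rho=\sqrt{1-\tau}$. Then
$$\tau\ge\frac1{2\sqrt\kappa},\qquad \frac12\le\rho\le1-\frac\tau2\le e^{-1/(4\sqrt\kappa)}.$$

> **Algorithm 1: Accelerated price update.** Set $y_0=z_0=0$. For steps $k=1,\dots,S$:
> 1. Announce $p_k=(1-\tau)y_{k-1}+\tau z_{k-1}$.
> 2. Obtain an estimate $\hat\theta_k$ of $\bar\theta(p_k)$.
> 3. Set $z_k=\arg\min_{z\in\mathcal P}\{h^*(z)-\langle\hat\theta_k,z\rangle+\frac{L\tau}2\|z-z_{k-1}\|^2\}$.
> 4. Set $y_k=(1-\tau)y_{k-1}+\tau z_k$.
>
> Output the average $\hat p$ of $y_k$ over $S/2<k\le S$.

**Proposition 1.** *Let $e_k=\hat\theta_k-\bar\theta(p_k)$, and define*
$$u_0=2R/\mu,\qquad u_k=\rho u_{k-1}+2\tau\|e_k\|/\mu.\tag{2}$$
*Then $\|y_k-p^\star\|\le u_k$ and $\|p_{k+1}-p_k\|\le6\tau u_k$ for all $k\ge1$.*

Appendix A gives the proof. With exact demands, $O(\Lambda)$ steps therefore suffice.

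## III. Problem Formulation

There are $N$ uplink channels. In each *round*, the coordinator broadcasts a price and a one-to-one assignment of agents to channels. Each agent sends its demand at that price over its channel. As in [1], the downlink is reliable.

An assignment rule is *preset* if all assignments are fixed and public before the run. The *cyclic* rule puts agent $i$ on channel $i+n \pmod N$ in round $n$.

### A. Attack Scenarios

The attacker compromises at most $b$ channels in total and delivers arbitrary messages on them. It knows the costs, the algorithm, the past, and the current price and assignment. It does not know the coordinator's future random choices.

1. A *committed* attacker chooses its channels before the first round. This is the fixed set of channels considered in [1].
2. An *adaptive* attacker may compromise further channels in any round, after seeing that round's assignment. Its budget is never refunded.

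**Assumption 2.** The coordinator knows $b\ge1$, and $\alpha=b/N\le\alpha_0$ for a constant $\alpha_0<1/2$.

Both assumptions hold throughout, and $0<\varepsilon\le1/3$. Constants in upper bounds depend only on $\alpha_0$. A coordinator *achieves error $\varepsilon$* if $\operatorname{err}(\hat p)\le\varepsilon$ with probability at least $2/3$, on every instance of every dimension and against every attacker of the given kind.

**Running Example (Cyclic Assignment).** A utility coordinates 1000 heat pumps, and channels $1,\dots,100$ are compromised. In any 50 consecutive rounds of the cyclic rule, 51 pumps never leave these channels.

### B. Limitations of Assignment Rules

The first bound applies whenever a sizable group can be silenced in each of several time intervals. The group may change between intervals.

**Theorem 1.** *Let a possibly randomized coordinator run for $T$ rounds. Fix a set $B$ of at most $b$ channels, a partition of the rounds into consecutive intervals $I_1,\dots,I_J$, and sets $G_1,\dots,G_J$ of $\beta N\ge1$ agents each. Suppose that, in every run, all agents of $G_j$ use channels of $B$ in all rounds of $I_j$ except possibly the last. Then there are an instance, of sufficiently large dimension, and a committed attack such that, with probability at least $1/2$,*
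$$\operatorname{err}(\hat p)\ge\frac{\beta}{8\kappa^{3/4}}\exp\Big(-(J+1)\sqrt{\frac8{\beta\kappa}}\Big).\tag{3}$$

**Corollary 1.** *Fix $\alpha$. There is $\varepsilon_0(\alpha)>0$ such that achieving error $\varepsilon\le\varepsilon_0/\kappa$ against committed attackers requires:*

*(a) $\Omega(\Lambda)$ rounds under any assignment rule;*

*(b) $\Omega(N\Lambda)$ rounds under the cyclic rule;*

*(c) $\Omega(\Lambda)$ changes of assignment under any preset rule, however many rounds separate them.*

Both statements are proved in Appendix B. A well-mixed schedule escapes part (b), but the attacker can still follow a few agents through the whole run.

**Theorem 2.** *Let $T\le b$. For every $T$-round coordinator there are an instance with $d=1$ and an adaptive attack such that $\operatorname{err}(\hat p)\ge\alpha/(2T)$ with probability at least $1/2$. If the coordinator is deterministic or its rule is preset, a committed attack suffices. In each case, achieving error $\varepsilon$ requires $T\ge\min\{b,\alpha/(2\varepsilon)\}$.*

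The short proof is in Appendix C.

## IV. Resilient Algorithms

Our algorithms run Algorithm 1 and hold each price for several rounds. In step $k$ the coordinator collects $r$ messages from agent $i$. The *report* $\xi_{i,k}$ is their strict majority value, or $0$ if there is none. The pair $(i,k)$ is *bad* if $\xi_{i,k}\ne\theta_i(p_k)$, and $K$ denotes the total number of bad pairs.

### A. Decoding the History of Reports

A bad report may be far from the truth even when the price has almost converged. We therefore compare reports with the speed at which a demand can move. Put $\Delta_1=R$ and $\Delta_k=L\|p_k-p_{k-1}\|$ for $k\ge2$.

A set $C\subseteq[k]$ is *consistent* for agent $i$ if $\|\xi_{i,l}\|\le R$ for all $l\in C$, and
$$\|\xi_{i,l}-\xi_{i,l'}\|\le\Delta_{l+1}+\dots+\Delta_{l'}\quad\text{for all }l<l'\text{ in }C.$$
The *lag* of $C$ at step $k$ is the largest $w\in[k]$ such that at most half of the last $w$ steps belong to $C$. It is $0$ if there is no such $w$.

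> **Algorithm 2: Demand estimate at step $k$.**
> 1. For each agent $i$, choose a consistent set $C\subseteq[k]$ of least lag.
> 2. Set $\hat\theta_{i,k}=\xi_{i,\max C}$, or $0$ if $C$ is empty.
> 3. Return $\hat\theta_k=\frac1N\sum_i\hat\theta_{i,k}$.

**Running Example (Decoding).** A pump reports 3, 3 and 9 kW, with $R=10$ and $\Delta_2=\Delta_3=1$. The set $\{1,2\}$ has lag 2, and every other consistent set has lag 3. The estimate is 3 kW.

Let $\ell_{i,k}$ be the largest $w\in[k]$ such that at least half of the steps $k-w+1,\dots,k$ are bad for agent $i$. Set $\ell_{i,k}=0$ if there is no such $w$.

**Lemma 1.** *Algorithm 2 satisfies*
$$\|\hat\theta_{i,k}-\theta_i(p_k)\|\le2\min\Big\{R,\ \sum_{w=1}^{\ell_{i,k}}\Delta_{k-w+1}\Big\}.$$

Appendix D proves this. The error is thus limited by the recent movement of the price. By Proposition 1, the movement carries one factor $\tau$ and the effect of an error carries another. Together they cancel $\kappa$, which is why acceleration survives. Define
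$$Z=\sum_{(i,k):\,\ell_{i,k}>0}2^{\ell_{i,k}},\qquad \Gamma=\min\Big\{\frac\alpha\varepsilon,\ b\Big(1+\sqrt{\frac\kappa N}\Big)\Big\}.$$

**Lemma 2.** *For arbitrary reports, the output of Algorithms 1 and 2 satisfies all three bounds*
$$\operatorname{err}(\hat p)\le2\rho^{S/2}e^{48Z/N},\tag{4}$$
$$\operatorname{err}(\hat p)\le2\rho^{S/2-4K}e^{100K/\sqrt N},\tag{5}$$
$$\operatorname{err}(\hat p)\le2\rho^{S/2}+\frac{64K}{NS}.\tag{6}$$
*In particular, $\operatorname{err}(\hat p)\le\varepsilon$ whenever*
$$S\ge8\sqrt\kappa\ln(4/\varepsilon)+800\,(K/b)\,\Gamma.\tag{7}$$

The proof occupies Appendix E. It remains to choose assignments that keep $K$ or $Z$ small.

### B. Random Assignments

Let $r$ be the least odd integer with $r\ge17/(1-2\alpha)^2$. Split the agents into $g=\lceil1/(1-2\alpha)\rceil$ groups of size at most $N-2b$. The coordinator keeps a set $A$ of active channels, which initially contains all of them.

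> **Algorithm 3: Collecting the reports of one step.**
> 1. Perform $r$ sweeps, each with one round per group. In a group's round, map it into $A$ by a fresh uniformly random injection. Put the other agents on the remaining channels and ignore their messages.
> 2. Form the majority reports $\xi_{i,k}$.
> 3. Join two distinct active channels by an edge if they delivered different values for the same agent in this step.
> 4. Choose a maximal matching of this graph and remove its endpoints from $A$.

Every removed pair contains a compromised channel. Hence at most $b$ pairs are ever removed, and $|A|\ge N-2b$ throughout. Each step takes $rg=O(1)$ rounds.

**Lemma 3.** *Over a run of any length, including an infinite one, Algorithm 3 gives $\mathbb EK\le2b(1+2rg)$ against an adaptive attacker. Against a committed attacker it also gives $\mathbb EZ\le35\,\mathbb EK$.*

**Theorem 3.** *Algorithms 1–3 achieve error $\varepsilon$ in*

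*(a) $O(\Lambda)$ rounds against committed attackers;*

*(b) $O(\Lambda+\Gamma)$ rounds against adaptive attackers.*

Appendix F proves both statements. Part (a) holds for all $N$, $d$ and $\kappa$, and its bound does not involve $N$. For $N\ge\kappa$ we have $\Gamma\le2\min\{b,\alpha/\varepsilon\}$, so the extra term in part (b) matches Theorem 2.

### C. Preset Assignments

A preset rule can serve as well, if each price is held somewhat longer.

**Lemma 4.** *There is a constant $C_0=C_0(\alpha_0)$ with the following property. For all $S\ge1$ and $r\ge C_0\ln(2S)$, some preset rule with $S$ steps of $r$ rounds guarantees $K\le C_0b/r$ against every attacker.*

**Theorem 4.** *A deterministic coordinator with a preset rule guarantees $\operatorname{err}(\hat p)\le\varepsilon$ in $O(\Lambda\log(2\Lambda)+\Gamma)$ rounds, against both kinds of attacker.*

The proofs are in Appendix G.

### D. Remarks

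- **Table I.** Its lower bounds are Corollary 1 and Theorem 2. Its last three upper bounds are Theorems 3 and 4. For the first row, hold each price for $2b+1\le N$ rounds. Every agent then uses $2b+1$ distinct channels, so $K=0$.
- **Remaining gaps.** For $N<\kappa$, the term $b\sqrt{\kappa/N}$ in $\Gamma$ has no matching lower bound here. The same is true of the factor $\log(2\Lambda)$ in Theorem 4.
- **Agent model.** Our agents send best responses, as in dual decomposition, whereas those of [1] take one projected gradient step per round. Our bounds concern the former, and Theorem 1 allows nondifferentiable costs.
- **Implementation.** The constants are large, Algorithm 2 stores all past reports, and the schedule of Lemma 4 comes from a probabilistic existence proof. We report no simulations.

## V. Conclusion

For best-responding agents and a constant minority of compromised channels, the cost of resilience depends on the assignment rule. Cyclic rotation multiplies the optimal number of rounds by a factor of order $N$. Random assignment reduces this to a constant factor if the channels were compromised in advance. If they are compromised during the run, an additive cost of order $\min\{N,1/\varepsilon\}$ is necessary, and it is sufficient when $N\ge\kappa$.

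## Appendix

### A. Proof of Proposition 1

We have $y_k-p_k=\tau(z_k-z_{k-1})$. Smoothness of $\varphi$ and convexity of $\varphi$ and $h^*$ give
$$D(y_k)\le(1-\tau)D(y_{k-1})+\tau\Big[\varphi(p_k)+\langle\nabla\varphi(p_k),z_k-p_k\rangle+h^*(z_k)+\tfrac{L\tau}2\|z_k-z_{k-1}\|^2\Big].$$
The objective defining $z_k$ is $(L\tau+\mu)$-strongly convex, and $-\hat\theta_k=\nabla\varphi(p_k)-e_k$. Comparing $z_k$ with $p^\star$ and using convexity of $\varphi$, the bracket is at most
$$D(p^\star)+\tfrac{L\tau}2\|z_{k-1}-p^\star\|^2-\tfrac{L\tau+\mu}2\|z_k-p^\star\|^2+\|e_k\|\,\|z_k-p^\star\|.$$
Define $v_k\ge0$ by $v_k^2=\frac2\mu(D(y_k)-D(p^\star))+\|z_k-p^\star\|^2$. Both $y_k$ and $z_k$ lie within $v_k$ of $p^\star$. Since $L\tau^2=\mu\rho^2$ and $\tau(L\tau+\mu)=\mu$, we obtain
$$v_k^2\le\rho^2v_{k-1}^2+(2\tau/\mu)\|e_k\|v_k.$$
Hence $v_k\le\rho v_{k-1}+2\tau\|e_k\|/\mu$.

The function $h^*$ is minimized at $\nabla h(0)=0$, so $D(0)-D(p^\star)\le R\|p^\star\|\le R^2/\mu$. Thus $v_0\le u_0$, and $v_k\le u_k$ by induction. Finally,
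$$p_{k+1}-p_k=\tau\big[(1-\tau)(z_k-y_{k-1})+(z_k-z_{k-1})\big].$$
Its norm is at most $2\tau(u_k+u_{k-1})\le6\tau u_k$, because $u_k\ge\rho u_{k-1}\ge u_{k-1}/2$. ∎

### B. Proofs of Theorem 1 and Corollary 1

*The instance.* Put $\sigma=\sqrt{8/(\beta\kappa)}$, and let $q\in(0,1)$ solve $q^{-1/2}-q^{1/2}=\sigma$. For $j\in[J+1]$ define
$$c=\frac{\beta R(1-q)^{3/2}}{2\mu},\qquad s_j=c\,q^{j-1}(1-q),\qquad F_j=\mu c\sum_{l=j}^{J+1}q^l\le\frac{\mu c\,q^j}{1-q}.$$
Let $H_j$ be a convex function on $\mathbb R$ whose derivative is $0$ up to $s_j/2$, rises linearly to $F_j/\beta$ at $s_j$, and is constant afterwards. The slope of this derivative is at most $2\mu q/(\beta(1-q)^2)=L/4$.

Split $\mathbb R^d$ into $J+1$ blocks of $d_0$ coordinates. Independently for each $j$, let $a_j$ be a uniformly random standard basis vector of block $j$. Write $x_0(p)=c$ and $x_j(p)=\langle a_j,p\rangle$. Choose any set $G_{J+1}$ of $\beta N$ agents, and set
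$$\varphi_i(p)=\sum_{j:\,i\in G_j}H_j\big(x_{j-1}(p)-x_j(p)\big),\qquad h(\theta)=\frac{\|\theta\|^2}{2\mu}.$$

The linear part of $p\mapsto(x_{j-1}-x_j)_j$ has norm at most 2. Therefore $\nabla\varphi_i$ is $L$-Lipschitz, and
$$\|\nabla\varphi_i\|\le\frac2\beta\Big(\sum_jF_j^2\Big)^{1/2}\le\frac{2\mu c}{\beta(1-q)^{3/2}}=R.$$
The instance is thus admissible. Its dual objective is $\beta\sum_jH_j(x_{j-1}-x_j)+\frac\mu2\|p\|^2$. At the point $\sum_jc\,q^ja_j$, the derivative along $a_j$ is $-F_j+F_{j+1}+\mu c\,q^j=0$, where $F_{J+2}=0$. The other partial derivatives also vanish, so this point is $p^\star$.

*The attack.* Every channel of $B$ always delivers $0$. Consider an auxiliary run with the same coordinator randomness, in which the agents omit all terms $H_l$ with $l>j$ during $I_j$.

In that run, the only term present during $I_j$ that involves $a_j$ is $H_j$. Its holders are silenced before the last round of $I_j$. By induction, the prices announced in $I_j$ depend only on the coordinator's randomness and on $a_1,\dots,a_{j-1}$. Likewise, the output is independent of $a_{J+1}$.

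Let $\delta=\min\{s_{J+1}/4,\ c\,q^{J+1}/2\}$. If $p\in\mathcal P$ is independent of $a_l$, Markov's inequality gives
$$\Pr(|x_l(p)|>\delta)\le R^2/(\mu^2\delta^2d_0).$$
For large $d_0$, the following therefore holds in the auxiliary run with probability at least $1/2$. Every price of every interval $I_j$ has $|x_l|\le\delta$ for all $l\ge j$, and the output has $|x_{J+1}|\le\delta$.

On this event each omitted term has argument at most $2\delta\le s_l/2$, so its gradient is zero. The real and auxiliary runs then coincide, and
$$\operatorname{err}(\hat p)\ge\frac{\mu c\,q^{J+1}}{2R}=\frac\beta4(1-q)^{3/2}q^{J+1}.$$
We have $\ln(1/q)\le\sigma$. Also $1/(1-q)\le1+1/\sigma\le(1+8^{-1/2})\sqrt\kappa$, so $(1-q)^{3/2}\ge\kappa^{-3/4}/2$. This gives (3) for the random instance, and hence for some fixed choice of the $a_j$. ∎

*The corollary.* If $\varepsilon\le1/\kappa$, then $\ln(\kappa^{-3/4}/\varepsilon)\ge\frac14\ln(1/\varepsilon)$. For $\beta\ge\alpha/2$ and $\varepsilon_0$ small enough, (3) therefore forces $J=\Omega(\Lambda)$. We apply this three times.

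For (a), use intervals of one round, $B=\emptyset$ and $G_j=[N]$. The hypothesis is vacuous, and $J=T$.

For (b), take $B=[b]$ and intervals of $\lceil b/2\rceil$ rounds, the last possibly shorter. At least $b-\lceil b/2\rceil+1\ge b/2$ agents stay in $B$ throughout each interval, and $J\le2T/b+1$.

For (c), take $B=[b]$ and the maximal intervals of constant assignment, with $\beta=\alpha$. ∎

### C. Proof of Theorem 2

Let $h(\theta)=\theta^2/(2\mu)$ and $n=\lfloor b/T\rfloor\ge b/(2T)$. Consider two instances in which every cost has a one-point domain. The first $n$ agents demand $R$ in one instance and $-R$ in the other. All other agents demand $0$. The optimal prices are $\pm nR/(\mu N)$.

The attacker compromises every channel used by the first $n$ agents and delivers $0$ on it. This needs at most $nT\le b$ channels. The coordinator receives only zeros, so its output has the same distribution in both instances. In one of them its error is at least $n/N\ge\alpha/(2T)$ with probability at least $1/2$.

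For a deterministic coordinator or a preset rule, the assignments along the all-zero run are known beforehand. The attacker can then commit to the required channels. ∎

### D. Proof of Lemma 1

Write $\ell=\ell_{i,k}$. The estimate and the demand both have norm at most $R$, so the error is at most $2R$. Since $\Delta_1=R$, this also settles the case $\ell=k$.

Suppose $\ell<k$. The steps in $[k]$ that are not bad for agent $i$ form a consistent set of lag $\ell$. The chosen set $C$ therefore has lag at most $\ell$. Each of these two sets contains more than half of the last $\ell+1$ steps, so they share a step $l\ge k-\ell$.

Both $\xi_{i,\max C}$ and $\theta_i(p_k)$ are within $\Delta_{l+1}+\dots+\Delta_k$ of $\xi_{i,l}=\theta_i(p_l)$. The triangle inequality finishes the proof. ∎

### E. Proof of Lemma 2

Proposition 1 gives $\Delta_k\le6L\tau u_{k-1}$ for $k\ge2$. This also holds for $k=1$, since $6L\tau u_0=12\kappa\tau R\ge R$. Substituting Lemma 1 into (2) and using $\kappa\tau^2\le1$, we get
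$$u_k\le\rho u_{k-1}+\frac{24}N\sum_{i=1}^N\sum_{w=1}^{\ell_{i,k}}u_{k-w}.\tag{8}$$
Moreover, $\|\hat p-p^\star\|$ is at most the average of $u_k$ over $S/2<k\le S$.

*Proof of (4).* By (2), $u_{k-w}\le\rho^{1-w}u_{k-1}\le2^w\rho u_{k-1}$. Hence
$$u_k\le\rho u_{k-1}\Big(1+\frac{48}N\sum_{i:\,\ell_{i,k}>0}2^{\ell_{i,k}}\Big).$$
Multiplying these inequalities gives $u_k\le u_0\rho^ke^{48Z/N}$.

*Proof of (5).* Let $U_i$ be the union of all intervals of steps in which at least half of the steps are bad for agent $i$. A minimal subfamily with the same union covers each step at most twice. Thus $|U_i|$ is at most four times the number of bad steps of agent $i$. Writing $n_k=|\{i:k\in U_i\}|$, we obtain
$$\sum_kn_k\le4K.\tag{9}$$

Set $E_{i,0}=0$. Let $E_{i,k}=E_{i,k-1}+u_{k-1}$ if $k\in U_i$, and $E_{i,k}=0$ otherwise. The last $\ell_{i,k}$ steps up to $k$ lie in $U_i$, so the inner sum in (8) is at most $E_{i,k}$.

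Put $\bar E_k=(\frac1N\sum_iE_{i,k}^2)^{1/2}$ and $\nu_k=\sqrt{n_k/N}\le1$. The triangle and Cauchy–Schwarz inequalities give
$$\bar E_k\le\bar E_{k-1}+\nu_ku_{k-1},\qquad u_k\le\rho u_{k-1}+24\nu_k\bar E_k.$$
Let $W_k=u_k+\bar E_k$. Since $\bar E_k\le W_{k-1}$, we have $W_k\le(1+25\nu_k)W_{k-1}$. If $n_k=0$, then $\bar E_k=0$ and $W_k\le\rho W_{k-1}$.

By (9), at most $4K$ steps have $n_k>0$. The $n_k$ are integers, so $\sum_k\nu_k\le4K/\sqrt N$. Therefore $u_k\le u_0\rho^{k-4K}e^{100K/\sqrt N}$.

*Proof of (6).* Lemma 1 gives $\|e_k\|\le2Rn_k/N$, so
$$u_k\le\rho^ku_0+\frac{4\tau R}{\mu N}\sum_{l\le k}\rho^{k-l}n_l.$$
By (9) and $1-\rho\ge\tau/2$, the second term sums over all $k$ to at most $32RK/(\mu N)$. The output averages at least $S/2$ steps, which gives (6).

*Proof of the last claim.* Recall that $\rho\le e^{-1/(4\sqrt\kappa)}$. If $\Gamma=\alpha/\varepsilon$, condition (7) makes each term of (6) at most $\varepsilon/2$. Otherwise it gives
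$$S\ge8K+8\sqrt\kappa\big(\ln(2/\varepsilon)+100K/\sqrt N\big),$$
and (5) is at most $\varepsilon$. ∎

### F. Proofs of Lemma 3 and Theorem 3

After $j$ pairs have been removed, the compromised fraction of $A$ is at most $(b-j)/(N-2j)\le\alpha$.

*The bound on $K$.* Call $(i,k)$ *marked* if a message collected from agent $i$ in the first $r-1$ sweeps of step $k$ is false. Every bad pair is marked, since $r\ge3$.

Call a marked pair a *hit* if, in the last sweep, the agent is assigned a channel that was not compromised before that round. Marking is decided before this assignment is drawn. A marked pair is therefore a hit with conditional probability at least $1/2$, so $\mathbb EK$ is at most twice the expected number of hits.

Each hit has one of two outcomes.

- The attacker compromises the channel in that round. A channel carries one agent per round, so this accounts for at most $b$ hits.
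- The channel stays uncompromised in that round and delivers the true demand. It is then joined by an edge to the channel that delivered the false one. By maximality of the matching, one of the two is removed in this step. At most $2b$ channels are ever removed, and each carries at most $rg$ messages in its final step. This accounts for at most $2brg$ hits.

Hence $\mathbb EK\le2b(1+2rg)$.

*The bound on $Z$.* Let the attacker be committed. Given the history before step $k$, the $r$ channels of agent $i$ are independent and uniform on $A$. A bad report needs at least half of them to be compromised. By Hoeffding's inequality, its conditional probability is at most $e^{-r(1-2\alpha)^2/2}\le2^{-12}$.

Suppose $\ell_{i,k}=w\ge1$, and let $l$ be the first bad step of agent $i$ in $\{k-w+1,\dots,k\}$. Then at least $w/2-1$ of the steps $l+1,\dots,l+w-1$ are bad for $i$. Call the latter event $\mathcal E_{i,l,w}$. Each triple $(i,l,w)$ arises from at most $w$ values of $k$, so
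$$Z\le\sum_{(i,l)\text{ bad}}\ \sum_{w\ge1}w\,2^w\,\mathbf 1[\mathcal E_{i,l,w}].$$
For $w\ge4$ we have $w/2-1\ge w/4$. Given the history through step $l$, a union bound over subsets of steps shows that $\mathcal E_{i,l,w}$ has probability at most $2^w(2^{-12})^{w/4}=4^{-w}$. Thus
$$\mathbb EZ\le\Big(2+8+24+\sum_{w\ge4}w2^{-w}\Big)\mathbb EK\le35\,\mathbb EK.$$
This proves Lemma 3. ∎

*The theorem.* Against a committed attacker, Markov's inequality gives $Z=O(b)$, and so $Z/N=O(1)$, with probability at least $2/3$. By (4), $S=O(\Lambda)$ steps suffice.

Against an adaptive attacker, $K=O(b)$ with probability at least $2/3$. By (7), $S=O(\Lambda+\Gamma)$ steps suffice. In both cases each step takes $O(1)$ rounds. ∎

### G. Proofs of Lemma 4 and Theorem 4

There is $c_0=c_0(\alpha_0)\in(0,1]$ such that $2\sqrt{\alpha(1-\alpha)}\le(\alpha/e)^{c_0}$ for all $\alpha\in(0,\alpha_0]$. Indeed, the ratio $\ln(2\sqrt{\alpha(1-\alpha)})/\ln(\alpha/e)$ is continuous and positive there, and tends to $1/2$ as $\alpha\to0$.

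Put $n=\lceil2b/(c_0r)\rceil$ and draw the $rS$ assignments independently and uniformly. Fix a set $B$ of $b$ channels and a set $Q$ of $n$ agent–step pairs. Let $X$ count how many of the $rn$ messages of these pairs use $B$.

The contributions of different rounds to $X$ are independent and hypergeometric. By [19, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence $\mathbb E\zeta^X\le(1-\alpha+\alpha\zeta)^{rn}$ for $\zeta\ge1$. Taking $\zeta=(1-\alpha)/\alpha$ gives
$$\Pr(X\ge rn/2)\le\big(2\sqrt{\alpha(1-\alpha)}\big)^{rn}\le(\alpha/e)^{c_0rn}.$$

There are at most $(e/\alpha)^b\le(e/\alpha)^{c_0rn/2}$ choices of $B$. There are at most $(eNS/n)^n\le(eSr/\alpha)^n$ choices of $Q$. The probability that some choice has $X\ge rn/2$ is therefore at most
$$\big[Sr\,(\alpha/e)^{c_0r/2-1}\big]^n.$$
This is less than 1 once $c_0r/2-1>\ln(Sr)$, which holds for all $r\ge C_0\ln(2S)$ if $C_0$ is large enough.

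Fix assignments for which no such choice exists. Every bad pair sends at least $r/2$ messages through compromised channels, so $K\le n-1<2b/(c_0r)$. Taking also $C_0\ge2/c_0$ proves Lemma 4. ∎

For Theorem 4, run Algorithms 1 and 2 on this schedule with
$$S=\lceil16\sqrt\kappa\ln(4/\varepsilon)\rceil,\qquad r=\big\lceil C_0\max\{\ln(2S),\ 1600\,\Gamma/S\}\big\rceil.$$
Then $800(K/b)\Gamma\le S/2$, so (7) holds. The number of rounds is $rS=O(\Lambda\log(2\Lambda)+\Gamma)$. ∎
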